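# When Can the Normal Step Be Omitted? Tangential-Step Methods for Equality Constraint Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Composite-step and filter methods reduce the objective by tangential steps and rely on normal steps for feasibility. We ask when tangential steps can do both jobs. For known $C^3$ constraints with a compact, connected and regular feasible set, the answer depends on the sign of one curvature number $\kappa$.

If $\kappa<0$, short tangential steps join any two nearly feasible points, and an $\epsilon$-KKT point is reached from a feasible start in $O(\epsilon^{-2})$ steps, none of them normal. For one constraint, $\kappa<0$ means exactly that the feasible set does not bound a convex body.

If $\kappa>0$, allow only $R$ steps other than short tangential steps near the feasible set. In high dimension, the optimal worst-case number of steps for a deterministic first-order method to reach an $\epsilon$-KKT point no worse than its feasible start is then of order $\epsilon^{-2}+\epsilon^{-3}/(R+1)$.

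Finally, suppose that all nonzero combinations of the $m$ reduced constraint Hessians are indefinite at a nondegenerate solution. Then a cycle of $\lfloor(1+\sqrt{8m+1})/2\rfloor$ tangential steps reduces the error superlinearly from every nearby point. This length is sharp for every $m$.

*Key words:* Equality constraints, Tangential step, Normal step, Restoration, Worst-case complexity, Superlinear convergence.

## 1. Introduction

Our subject is the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1.1}$$

where $f:R^n\to R$, $c:R^n\to R^m$ and $m<n$. We write $g=\nabla f$, $A$ for the Jacobian of $c$, and $M=c^{-1}(0)$. Where $A$ has full rank, $A^+=A^T(AA^T)^{-1}$ and $P=I-A^+A$. Norms are Euclidean or the induced operator norms. A step $s$ from $x$ is *tangential* if $A(x)s=0$.

### 1.1 Tangential and Normal Steps

The composite-step methods of Vardi [17] and Omojokun [15] compute a normal and a tangential component at each iteration. Yuan [18] takes several null space steps for each range space step. Nie [13] develops this idea with the filter of Fletcher and Leyffer [7]. His algorithm uses only tangential steps while $\|c\|^2$ is below a threshold tied to the trust region radius, and calls a restoration algorithm otherwise. Normal steps are also skipped in [4, 8].

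The best count known to us for methods that switch in this way is due to Gratton and Toint [9]. Under global full-rank and Lipschitz assumptions, their Lemmas 3.8 and 3.9 give an $\epsilon$-KKT point after $O(\epsilon^{-2})$ tangential steps and $O(\epsilon^{-1})$ normal steps.

These analyses treat the change in $c$ during a tangential step as an error. But that change can have either sign, and Nie's switch simply observes what happens. This suggests our question. *Can tangential steps restore feasibility by themselves, and if they cannot, how many normal steps are needed?*

### 1.2 Tangential Chains

**Definition 1.** *A chain is a finite sequence of points in which every step is tangential. It is a $\Delta$-chain if every step has length at most $\Delta$.*

**Definition 2.** *Let $q(x,v)=\frac12\big(v^T\nabla^2c_i(x)v\big)_{i=1}^m$. For compact $M$, put*

$$\kappa=\max_{\|\lambda\|=1}\ \min\{\lambda^Tq(z,v):\ z\in M,\ A(z)v=0,\ \|v\|=1\}. \tag{1.2}$$

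Thus $\kappa<0$ means that no nonzero combination of the constraints has a positive semidefinite reduced Hessian everywhere on $M$.

For compact, connected and regular $M$, we show that $\kappa<0$ is necessary and sufficient for joining all nearly feasible pairs $x,x'$ by $\Delta$-chains of $O(\Delta^{-1}+\|c(x')-c(x)\|\Delta^{-2})$ steps. When $\kappa<0$ and $c$ is known, the $O(\epsilon^{-1})$ normal steps can therefore be reduced to none, at a constant factor in the total count. When $\kappa>0$, we find the optimal trade-off between the two counts for deterministic first-order methods in high dimension, in the model of Section 3.2. We also find the shortest cycle of tangential steps that always gives a superlinear reduction of the error under a pointwise indefiniteness condition.

Several ingredients are borrowed. The drift produced by short tangent steps underlies the curvature games of Kohn and Serfaty [11]. Symmetric second-order terms and indefinite vector-valued quadratic forms are familiar in nonlinear controllability [2, 5]. Our lower bound uses a resisting oracle as in [6], together with the idea from [1] of letting a single term reveal each new coordinate. Lower bounds on the number of projections are proved in [10], but there the feasible set is unknown. Here it is known, and the obstacle is moving along it. The local result rests on the rank bound of Barvinok [3] and Pataki [16]. We have not found the question above treated in the literature.

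Section 2 describes the algorithms and Section 3 contains the proofs. Examples and limitations are given in Section 4.

## 2. Motivation

A tangential step satisfies

$$c(x+s)=c(x)+q(x,s)+O(\|s\|^3). \tag{2.1}$$

Since $q$ is even in $s$, going out and coming back doubles the change in $c$. We can therefore steer $c$ by oscillating at suitable places and in suitable directions.

For $z'\in M$ near $x$, the unique point of $z'+\operatorname{range}A(z')^T$ that a tangential step from $x$ can reach is

$$T(x,z')=z'+A(z')^+\big[A(x)A(z')^+\big]^{-1}A(x)(x-z'). \tag{2.2}$$

Repeated use of $T$ turns a finely spaced sequence in $M$ into a chain.

Suppose that $\kappa<0$. By separation, the convex hull of the vectors $q(z,v)$ in (1.2) contains the ball of radius $|\kappa|$ about the origin. Apply Carathéodory's theorem to each of the $2m$ vectors $\pm|\kappa|e_i$, and multiply its weights by $\max\{\pm w_i,0\}$. This gives $J=2m(m+1)$ unit tangent vectors $v_j$ at points $z_j\in M$, and continuous functions $a_j$ with values in $[0,1]$, such that

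$$\sum_{j=1}^Ja_j(w)\,q(z_j,v_j)=|\kappa|\,w\qquad(w\in R^m,\ \|w\|\le1). \tag{2.3}$$

Let $\gamma_j$ be the geodesic of $M$ with $\gamma_j(0)=z_j$ and $\gamma_j'(0)=v_j$. To *walk* between two points of $M$ means to follow a shortest curve in $M$, cut into the least number of equal arcs of length at most $h$. The constant $B$ below is fixed in the proof of Theorem 1.

**Algorithm 1.** *Tangential Restoration*

*Step 0:* Given $x$, a target $x'$ and $\Delta$, let $z,z'$ be points of $M$ nearest to $x,x'$. Set $h=\Delta/2$ and $\nu=\lceil B(h+\|c(x')-c(x)\|)/(2h^2)\rceil$.

*Step 1:* For $\|w\|\le1$, form the following sequence in $M$. Start at $z$. For $j=1,\dots,J$, walk to $z_j$, and then go $\nu$ times to $\gamma_j(h\sqrt{a_j(w)})$ and back, with one move each way. Finally, walk to $z'$.

*Step 2:* Starting from $x$, apply (2.2) along this sequence. Call the end point $X(w)$.

*Step 3:* Choose $w$ with $c(X(w))=c(x')$ and follow the corresponding chain.

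The outer method is a fixed-radius form of the switches in [9, 13]. Its tangential step solves Nie's subproblem with zero Hessian. No filter is needed, because the radius will be chosen from known bounds.

**Algorithm 2.** *Switching Algorithm*

*Step 0:* Given $x_0\in M$, $\epsilon$ and $\Delta$, set $x:=x_0$.

*Step 1:* If $\|c(x)\|>\epsilon$, move to $x-A(x)^+c(x)$, either by one normal step or by Algorithm 1.

*Step 2:* If $\|P(x)g(x)\|\le\epsilon$, stop.

*Step 3:* Set $x:=x-\Delta P(x)g(x)/\|P(x)g(x)\|$ and go to Step 1.

Near a solution $x^*$, the required curvature may be available without travelling. Order the variables so that the last $m$ columns of $A(x^*)$ are independent. Let $\bar x$ denote the first $n-m$ components of $x$, and let $Z(x)$ be the null space basis of $A(x)$ whose top block is the identity. Put

$$Q_i(x)=\tfrac12Z(x)^T\nabla^2c_i(x)Z(x),\qquad \ell=\Big\lfloor\frac{1+\sqrt{8m+1}}2\Big\rfloor .$$

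Thus $\ell$ is the largest integer with $\ell(\ell-1)/2\le m$. The next algorithm imitates a given step $d$, such as an SQP step.

**Algorithm 3.** *Tangential Cycle*

*Step 1:* Find an extreme optimal solution $X$ of

$$\text{minimize }\operatorname{tr}X\quad\text{subject to }\operatorname{tr}(Q_i(x)X)=(A(x)d)_i\ \ (i=1,\dots,m),\quad X\succeq0. \tag{2.4}$$

*Step 2:* Write $X=\sum_{j=1}^{\ell}w_jw_j^T$ with $\sum_jw_j=0$.

*Step 3:* For $j=1,\dots,\ell$, set $x:=x+Z(x)(w_j+\bar d/\ell)$.

## 3. The Convergence of the Algorithms

Sections 3.1 and 3.2 use the following assumption.

**Assumption 1.** *The function $c$ is $C^3$, the set $M$ is nonempty, and there is $\Lambda\ge1$ such that:*

*(1) on $U=\{x:\|c(x)\|\le1/\Lambda\}$, the first three derivatives of $c$ have norm at most $\Lambda$, and $\sigma_{\min}(A)\ge1/\Lambda$;*

*(2) any two points of $M$ are joined by a curve in $M$ of length at most $\Lambda$.*

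Such a $\Lambda$ exists if $M$ is compact and connected, $A$ has full rank on $M$, and $\|c\|$ stays away from zero at infinity. In these two sections, constants and smallness thresholds depend only on $\Lambda$, $m$ and $\kappa$, and never on $n$.

### 3.1 Restoration by Tangential Steps

Put $\rho=1/(2\Lambda^2)$. If $\|c(x)\|\le1/(2\Lambda)$, the ball of radius $\rho$ about $x$ lies in $U$. On this ball $A$, $A^+$ and $P$ are uniformly Lipschitz. For small $\|c(x)\|$,

$$\|A(x)^+c(x)\|\le\Lambda\|c(x)\|,\qquad \|c(x-A(x)^+c(x))\|\le\tfrac12\Lambda^3\|c(x)\|^2\le\tfrac14\|c(x)\|. \tag{3.1}$$

Iterating (3.1) gives $\operatorname{dist}(x,M)\le2\Lambda\|c(x)\|$.

We say that $x$ *lies over* $z\in M$ if $x-z\in\operatorname{range}A(z)^T$ and $\|x-z\|\le\rho$. A point with small $\|c\|$ lies over any nearest point of $M$. Within distance $\rho$ of $z$ we have $\|A-A(z)\|\le1/(2\Lambda)$. Hence two points over the same $z$ satisfy

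$$\|x-x'\|\le2\Lambda\|c(x)-c(x')\|. \tag{3.2}$$

**Lemma 1.** *Let $x$ lie over $z$, let $z'=z+u\in M$, and let $e=\|c(x)\|+\|u\|$ be small. Then $x^+=T(x,z')$ is defined and lies over $z'$. Moreover $\|x^+-x\|\le2\|u\|$ and*

$$c(x^+)=c(x)+q(z,u)+O(e\|u\|^2).$$

*Proof.* By (3.2), $x-z=O(e)$. So $A(x)A(z')^+=I+O(e)$ is invertible. Put $\tilde x=z'+(I-P(z'))(x-z)$. Since $P(z)(x-z)=0$, we have $\tilde x-x=u+O(e\|u\|)$.

From $c(z)=c(z')=0$ we get $A(z)u=O(\|u\|^2)$, and hence $A(x)(\tilde x-x)=O(e\|u\|)$. The uniqueness in (2.2) gives

$$x^+=\tilde x-A(z')^+[A(x)A(z')^+]^{-1}A(x)(\tilde x-x).$$

Therefore $x^+-x=u+O(e\|u\|)$ and $x^+-z'=O(e)$. The expansion of $c$ follows from (2.1). ∎

**Lemma 2.** *Let $\lambda$ attain the maximum in (1.2), and let $\|c(x)\|$ be small. Every unit vector $v$ satisfies*

$$\lambda^Tq(x,v)\ge\kappa-O(\|c(x)\|+\|A(x)v\|). \tag{3.3}$$

*Every short tangential step $s$ from $x$ satisfies*

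$$\lambda^T(c(x+s)-c(x))\ge\big(\kappa-O(\|c(x)\|+\|s\|)\big)\|s\|^2. \tag{3.4}$$

*Proof.* Let $x$ lie over $z$, and put $v'=P(z)v$. Both $x-z$ and $v-v'$ are $O(\|c(x)\|+\|A(x)v\|)$, while $\lambda^Tq(z,v')\ge\kappa\|v'\|^2$. This proves (3.3). Together with (2.1), it gives (3.4). ∎

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

*(a) $\kappa<0$.*

*(b) There are $\delta_0,C>0$ such that, whenever $\|c(x)\|,\|c(x')\|\le\delta_0$ and $0<\Delta\le\delta_0$, some $\Delta$-chain leads from $x$ to $x'$ in at most*

$$C\big(\Delta^{-1}+\|c(x')-c(x)\|\,\Delta^{-2}\big)$$

*steps.*

*When (a) holds, Algorithm 1 gives such a chain, and $\|c-c(x)\|=O(\Delta+\|c(x')-c(x)\|)$ along it.*

*Proof.* Assume (a) and put $\tau=2\nu h^2$. The walks contain at most $(J+1)\lceil\Lambda/h\rceil$ moves, and the oscillations contain $2J\nu$ moves. Each move has length at most $h$, so the squared lengths sum to $O(h+\tau)$.

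Suppose that $\|c(x)\|+h+\tau$ is small. By induction, Lemma 1 applies to every move. It produces a $\Delta$-chain along which $\|c-c(x)\|=O(h+\tau)$. The end point $X(w)$ lies over $z'$ and is continuous in $w$.

The walks change $c$ by $O(h)$ in total. Since $\|\gamma_j''\|\le\Lambda^2$, each move of the $j$th oscillation equals $\pm h\sqrt{a_j(w)}\,v_j+O(h^2)$. Lemma 1 and (2.3) now give

$$c(X(w))=c(x)+\tau|\kappa|w+E(w),\qquad \|E(w)\|\le C_1h+C_1(\|c(x)\|+h+\tau)\tau,$$

where $C_1$ does not depend on $B$.

Take $B=2(C_1+1)/|\kappa|$, so that $C_1h+\|c(x')-c(x)\|\le\tau|\kappa|/2$. Next take $\delta_0$ so small that the preceding estimates apply and $C_1(\|c(x)\|+h+\tau)\le|\kappa|/2$. The continuous map

$$w\mapsto\frac{c(x')-c(x)-E(w)}{\tau|\kappa|}$$

then sends the unit ball into itself. By Brouwer's theorem it has a fixed point, at which $c(X(w))=c(x')$. Both $X(w)$ and $x'$ lie over $z'$, so (3.2) gives $X(w)=x'$. The count of moves above proves (b).

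Conversely, suppose that (b) holds and $\kappa\ge0$. Take $x\in M$, $\Delta=t$ and $x'=x-tA(x)^+\lambda$, with $\lambda$ as in Lemma 2, and let $t\downarrow0$. Then $c(x')=-t\lambda+O(t^2)$, so the chain has $O(1/t)$ steps. By (2.1) and induction, $\|c\|=O(t)$ along it. By (3.4), each step lowers $\lambda^Tc$ by at most $O(t^3)$. Hence $\lambda^Tc(x')\ge-O(t^2)$, a contradiction. ∎

For one constraint, the criterion is geometric and the obstruction is stronger.

**Corollary 1.** *Let Assumption 1 hold with $m=1$. Then $\kappa\ge0$ if and only if $M$ bounds a convex body. In that case, for small $\Delta$, no $\Delta$-chain starting outside the body reaches $M$, however many steps it has.*

*Proof.* The compact connected hypersurface $M$ separates $R^n$ into two components. Choose the sign of $c$ so that $\{c<0\}$ is the bounded one. At a point of $M$ farthest from the origin, the reduced Hessian of $c$ is positive definite. Thus $\kappa\ge0$ holds exactly when this reduced Hessian is positive semidefinite everywhere on $M$. That is the classical criterion for convexity of a connected domain with $C^2$ boundary [12, §3.1].

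Now let $\kappa\ge0$, and suppose that a chain from outside reaches $M$. Then some step starts at a point $x$ with $c(x)>0$ and has a unit direction $v$ for which $\phi(t)=c(x+tv)$ has a first zero $t_1\le\Delta$. We have $\phi'(0)=0$, and (3.3) gives $\phi''\ge-C(\phi+|\phi'|)$ on $[0,t_1]$.

Let $\mu>0$ be the maximum of $-\phi'$ on this interval, attained at $b$. Let $a$ be the last zero of $\phi'$ before $b$. On $[a,b]$ we have $|\phi'|\le\mu$ and $0\le\phi\le\mu\Delta$. Therefore

$$\mu=-\int_a^b\phi''\le C\Delta(1+\Delta)\mu,$$

which is impossible for small $\Delta$. ∎

### 3.2 The Number of Normal Steps

Fix $c$ and $x_0\in M$. Let $\mathcal F$ be the class of functions with 1-Lipschitz gradient and $\|g(x_0)\|\le1$. An *$\epsilon$-solution* is a point satisfying

$$\|c(x)\|\le\epsilon,\qquad\|P(x)g(x)\|\le\epsilon,\qquad f(x)\le f(x_0). \tag{3.5}$$

A *method* knows $c$ and chooses $x_{k+1}$ deterministically from the values of $f$ and $g$ at $x_0,\dots,x_k$. Every point at which $f$ or $g$ is evaluated counts as an iterate. In particular, returning from a rejected trial point counts as a step.

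Fix a small constant $\delta>0$. A step $s_k$ is *free* if it is tangential and $\|c(x_k)\|,\|s_k\|\le\delta$. Every other step is *charged*, whether it is a normal step, a retraction or an arbitrary jump. When $\kappa>0$, we take $\delta$ so small that (3.4) gives

$$\lambda^T(c(x_{k+1})-c(x_k))\ge\tfrac12\kappa\|s_k\|^2\quad\text{for every free step.} \tag{3.6}$$

Let $K(\epsilon,R)$ be the least $K$ for which some method reaches an $\epsilon$-solution, for every $f\in\mathcal F$, within $K$ steps of which at most $R$ are charged.

**Theorem 2.** *Under Assumption 1, for small $\epsilon$ and every integer $R\ge0$,*

$$K(\epsilon,R)=O\Big(\epsilon^{-2}+\frac{\epsilon^{-3}}{R+1}\Big).$$

*If $\kappa<0$, then $K(\epsilon,0)=O(\epsilon^{-2})$. This is attained with all step lengths and constraint violations $O(\epsilon)$.*

*Proof.* Put $\Gamma=\Lambda+2$. Within distance 1 of $M$ we have $\|g\|\le\Gamma$ and $f\ge f(x_0)-\Gamma^2$. Let

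$$\Phi=f+2\Gamma\Lambda\|c\|,\qquad C_0=1+2\Gamma\Lambda^2,$$

and run Algorithm 2 with $\Delta\le\epsilon/C_0$, at first using normal steps.

Step 3 raises $\|c\|$ by at most $\Lambda\Delta^2/2\le\epsilon$. By (3.1), all iterates have $\|c\|\le2\epsilon$, and every restoration ends with $\|c\|\le\epsilon/2$. Also by (3.1), a restoration does not increase $\Phi$. Step 3 lowers $\Phi$ by at least

$$\epsilon\Delta-\tfrac12C_0\Delta^2\ge\tfrac12\epsilon\Delta .$$

So Step 3 occurs at most $2\Gamma^2/(\epsilon\Delta)$ times. The final point satisfies (3.5), because $f\le\Phi\le\Phi(x_0)=f(x_0)$.

Each restoration is preceded by at least $\epsilon/(\Lambda\Delta^2)$ consecutive tangential steps. Hence there are at most $2\Gamma^2\Lambda\Delta/\epsilon^2$ restorations. With

$$\Delta=\min\Big\{\frac{\epsilon}{C_0},\ \frac{(R+1)\epsilon^2}{4\Gamma^2\Lambda}\Big\},$$

their number is an integer less than $R+1$. This proves the first bound.

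If $\kappa<0$, take $\Delta=\epsilon/C_0$. There are $O(\epsilon^{-1})$ restorations. By Theorem 1, each can be performed exactly by $O(\epsilon^{-1})$ tangential steps of length at most $\Delta$, along which $\|c\|=O(\epsilon)$. ∎

For the lower bound, we build an objective that reveals a new direction only at nearly feasible points. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(t)=\min\{2t_+,4\}$, where $t_+=\max\{t,0\}$.

Let $\mathcal V=\{0,4\}^N$, and let $v^j\in\mathcal V$ consist of $j$ fours followed by zeros. For $v\ne v^N$, let $i(v)$ be the index of its first zero. For $y\in R^N$, put

$$H(y)=\tfrac12\|y\|^2-\sum_{i=1}^N\varphi(y_i),\qquad G(y)=-\tfrac14\sum_{v\in\mathcal V\setminus\{v^N\}}y_{i(v)}\big(1-\|y-v\|^2\big)_+^2 .$$

**Lemma 3.** *We have $|G|\le1/4$ and $\|\nabla G\|\le1/3$, and $\nabla G$ is Lipschitz with an absolute constant. If $\|y-v^N\|\ge1/2$, then $\|\nabla(H+G)(y)\|\ge1/8$.*

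*Proof.* The terms of $G$ have disjoint supports. On the support of one term, write $w=y-v$, $a=\|w\|^2$ and $i=i(v)$, so that $y_i=w_i$. Then $|G|\le1/4$ and

$$\nabla G=-\tfrac14(1-a)^2e_i+(1-a)w_iw. \tag{3.7}$$

This vector has norm at most $(1-a)(1+3a)/4\le1/3$. It has a uniformly bounded derivative and vanishes at $a=1$.

The partial derivative $\partial_iH$ equals $-|y_i|$ for $y_i\le2$, and $y_i-4$ otherwise. Thus $\|\nabla H(y)\|=\operatorname{dist}(y,\mathcal V)$. If this distance is at least $1/2$, then $\|\nabla(H+G)\|\ge1/6$. Otherwise $a<1/4$ for some $v\ne v^N$, and for $i=i(v)$,

$$\partial_i(H+G)=-|w_i|+(1-a)w_i^2-\tfrac14(1-a)^2\le-\tfrac9{64}.\qquad∎$$

**Theorem 3.** *Let Assumption 1 hold, let $\epsilon$ be small, and let $n-m\ge2\epsilon^{-3}$. There is a constant $C$ such that $K(\epsilon,R)\ge\epsilon^{-2}/C$ for every $R\ge0$. If $\kappa>0$, then also*

$$K(\epsilon,R)\ge\frac{\epsilon^{-3}}{C(R+1)} .$$

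*Proof.* *(1) The objective.* Translate so that $x_0=0$. Put $V=\ker A(0)$ and $P_0=P(0)$. Choose a constant $r\le1/4$ such that every $x$ with $\|x\|\le2r$ lies in $U$ and satisfies

$$\|P(x)-P_0\|\le\tfrac12,\qquad\|x-P_0x\|\le\Lambda\|c(x)\|+\tfrac14\|x\|. \tag{3.8}$$

The second inequality follows from $x-P_0x=A(0)^+A(0)x$ and Taylor's theorem.

Fix a smooth $\chi:R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[4,\infty)$. For orthonormal $u_1,\dots,u_N\in V$ and small $\sigma>0$, let $y_i=u_i^Tx/\sigma$ and

$$F(x)=\tfrac12\|P_0x\|^2+(\|x\|-r)_+^2-\sigma^2\sum_{i=1}^N\varphi(y_i)+\sigma^2\chi\Big(\frac{\|c(x)\|^2}{\sigma^2}\Big)G(y). \tag{3.9}$$

The factor $\chi(\|c\|^2/\sigma^2)$ has gradient $O(\sigma^{-1})$ and Hessian $O(\sigma^{-2})$. By Lemma 3, $\nabla F$ has a Lipschitz constant $L\ge1$ depending only on $\Lambda$. Set

$$\sigma=17L\epsilon,\qquad N=\lfloor r^2/(300\sigma^2)\rfloor,\qquad f=F/L.$$

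Then $f(0)=0$, and $f\in\mathcal F$ because $\nabla F(0)=-\sigma u_1/4$.

*(2) Every $\epsilon$-solution has $u_N^Tx\ne0$.* Since $\varphi(t)\le4|t|$,

$$\sigma^2\sum_i\varphi(y_i)\le4\sigma\sqrt N\|P_0x\|\le\tfrac14\|P_0x\|^2+16\sigma^2N .$$

Consequently

$$F(x)\ge\tfrac14\|P_0x\|^2+(\|x\|-r)_+^2-17\sigma^2N,\qquad 17\sigma^2N<r^2/16 .$$

Thus $F(x)>0$ if $\|x\|\ge2r$. The same holds if $r\le\|x\|\le2r$ and $\|c(x)\|\le\epsilon$, because (3.8) then gives $\|P_0x\|\ge r/2$.

An $\epsilon$-solution therefore has $\|x\|<r$, and the factor $\chi$ equals 1 near it. At such a point $\nabla F\in V$ and $u_i^T\nabla F=\sigma\,\partial_i(H+G)(y)$. By (3.8),

$$\frac{\sigma}{17}=L\epsilon\ge\|P(x)\nabla F(x)\|\ge\frac\sigma2\|\nabla(H+G)(y)\| .$$

Lemma 3 gives $\|y-v^N\|<1/2$, so $y_N\ne0$.

*(3) The choice of the $u_i$.* Consider a method attaining $K=K(\epsilon,R)$. We may assume $K\le\epsilon^{-3}$, since otherwise there is nothing to prove. We choose the $u_i$ as the method runs. Each is chosen in $V$, orthogonal to the earlier $u_i$ and to all iterates produced so far. This is possible because $\dim V\ge K+N$.

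Suppose that $u_1,\dots,u_j$ have been chosen when $x_k$ is produced. Call $x_k$ a *hit* if

$$j<N,\qquad\|c(x_k)\|<2\sigma,\qquad\sum_{i\le j}(u_i^Tx_k/\sigma-4)^2<1 .$$

At a hit, set $k_j=k$ and choose $u_{j+1}$. Any vectors still missing are chosen after the last iterate.

We check that $F(x_k)$ and $\nabla F(x_k)$ do not depend on later choices. At $x_k$ we have $y_i=0$ for $i>j$, and $\varphi'(0)=0$. A term of $G$ with $\|y-v\|<1$ must have $v_i=0$ for $i>j$. By (3.7), its gradient involves only $e_1,\dots,e_j$, unless $v=v^j$. In that case it also involves $e_{j+1}$. But then either $x_k$ is a hit and $u_{j+1}$ is available, or $\|c(x_k)\|\ge2\sigma$ and both $\chi$ and $\chi'$ vanish. So all answers agree with the final $f$.

*(4) The count.* The method reaches an $\epsilon$-solution for this $f$. By (2), $u_N$ was chosen before that point was produced. Hence $N$ hits $k_0<\dots<k_{N-1}$ precede it, and $K\ge N$. This is the first bound.

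Now let $\kappa>0$. Between $x_{k_j}$ and $x_{k_{j+1}}$, the coordinate $y_{j+1}$ rises from 0 to more than 3. The steps in this interval therefore have total length at least $3\sigma$.

At least $N-1-R$ of the $N-1$ intervals contain only free steps. They form at most $R+1$ blocks of consecutive intervals. Each block begins and ends with $\|c\|<2\sigma$, so (3.6) gives $\sum\|s_k\|^2\le8\sigma/\kappa$ on each block.

If $R+1\le N/2$, the Cauchy–Schwarz inequality, applied to all steps in these blocks, gives

$$\Big(\frac{3\sigma N}2\Big)^2\le K(R+1)\frac{8\sigma}{\kappa}.$$

Thus $K(R+1)\ge\frac9{32}\kappa\sigma N^2$, which has order $\epsilon^{-3}$. If $R+1>N/2$, then $K(R+1)\ge N^2/2$, which has order $\epsilon^{-4}$. ∎

Under the hypotheses of Theorem 3, the upper and lower bounds match up to constants:

$$K(\epsilon,R)\asymp\begin{cases}\epsilon^{-2},&\kappa<0,\\[2pt]\epsilon^{-2}+\epsilon^{-3}/(R+1),&\kappa>0.\end{cases} \tag{3.10}$$

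For the sphere, two restrictions in the model can be removed.

**Corollary 2.** *Let $c(x)=\frac12(\|x-o\|^2-1)$. Theorem 3 remains true if every tangential step is free and the condition $f(x)\le f(x_0)$ is deleted from (3.5).*

*Proof.* Every tangential step raises $c$ by exactly $\|s\|^2/2$, so (3.6) needs no restriction.

Keep $x_0=0$, so that $\|o\|=1$, and put $\xi=1-o^Tx$. Let $F_0$ be (3.9) without its second term. Choose a smooth, odd, nondecreasing $\omega$ with $\omega'(0)>0$ and $\omega=1$ on $[1/2,\infty)$. Replace $F$ by $\omega(\xi)(F_0-1)$, multiplied by a smooth cutoff in $\|x-o\|$ that is 1 on $[0,2]$ and 0 on $[3,\infty)$. Its gradient is Lipschitz with an absolute constant, which we now call $L$.

Without the two terms involving $\sigma$, this function equals $-\omega(\xi)(1+\xi^2)/2$ on the sphere. The derivative of this expression in $\xi$ is negative on $[-1,1]$. So the projected gradient is bounded away from zero at nearly feasible points outside the balls of radius $r$ about $0$ and $2o$.

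The two omitted terms have value and gradient $O(\sigma\sqrt N)$ at these points. After reducing $N$ by a constant factor, every $\epsilon$-KKT point therefore lies in one of the two balls. There the function is $\pm(F_0-1)$ and $\|P(x)-P_0\|\le1/2$. Hence $u_N^Tx\ne0$, as in part (2). Parts (3) and (4) are unchanged. ∎

### 3.3 Local Convergence

Assumption 1 is not needed in this section, and constants may depend on the problem.

**Assumption 2.** *The function $c$ is $C^3$ near $x^*\in M$, the matrix $A(x^*)$ has full rank, and $\sum_i\lambda_iQ_i(x^*)$ is indefinite for every $\lambda\ne0$.*

We use the following result [3, 16]. If a set of positive semidefinite matrices is defined by $m$ linear equations, then each of its extreme points has rank $r$ with $r(r+1)/2\le m$.

**Theorem 4.** *Let Assumption 2 hold, and let $\|x-x^*\|$ and $\|d\|$ be small.*

*(a) Algorithm 3 is well defined. Its $\ell$ steps have length $O(\|d\|^{1/2})$ and lead from $x$ to $x+d+O(\|d\|^{3/2})$.*

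*(b) Some chain of $2\ell-1$ steps of length $O(\|d\|^{1/2})$ leads from $x$ exactly to $x+d$.*

*Proof.* The map $x\mapsto(\bar x,c(x))$ is a diffeomorphism near $x^*$, and we use it as a coordinate system. For a matrix $Y$ with $n-m$ rows, put $\Psi_x(Y)=(\operatorname{tr}(Q_i(x)YY^T))_{i=1}^m$.

Let $Y$ have $k-1$ columns. Choose a $(k-1)\times k$ matrix $D$ with orthonormal rows orthogonal to $(1,\dots,1)$. The columns $w_j$ of $YD$ satisfy $\sum w_j=0$ and $\sum w_jw_j^T=YY^T$. Take $k$ steps as in Step 3, with parameters $w_j+\bar d/k$. By (2.1) and the Lipschitz continuity of the $Q_i$, the end point $x'$ satisfies

$$\bar x'=\bar x+\bar d,\qquad c(x')=c(x)+\Psi_x(Y)+O(\|Y\|^3+\|d\|^2). \tag{3.11}$$

(a) By Assumption 2, separation and continuity, the convex hull of $\{\Psi_x(t):t\in R^{n-m},\ \|t\|=1\}$ contains a fixed ball about the origin for all $x$ near $x^*$. So (2.4) has a feasible point of trace $O(\|d\|)$.

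Its optimal set is a nonempty compact face of its feasible set. An extreme point $X$ of this face is extreme in the feasible set, and so has rank at most $\ell-1$. Write $X=YY^T$, where $Y$ has $\ell-1$ columns. The construction above then performs Step 2.

Now $\|Y\|=O(\|d\|^{1/2})$ and $\Psi_x(Y)=A(x)d$. By (3.11), the coordinates of $x'$ and $x+d$ differ by $O(\|d\|^{3/2})$.

(b) By the same argument and homogeneity, $\Psi_{x^*}$ maps the matrices with $\ell-1$ columns onto $R^m$. By Sard's theorem, its derivative is onto at some $Y_1$. Choose $Y_2$ with $\Psi_{x^*}(Y_2)=-\Psi_{x^*}(Y_1)$.

The matrix $Y_0=(Y_1,Y_2)$ has $2\ell-2$ columns. It is a zero of $\Psi_{x^*}$ at which the derivative has a right inverse $S$. For $d\ne0$ and $0<\eta\le1$, put

$$\tau=\|d\|^{1/2}/\eta,\qquad Y=\tau(Y_0+S\xi),\qquad\|\xi\|\le\eta .$$

By (3.11) with $k=2\ell-1$,

$$c(x')-c(x+d)=\tau^2\big(\xi+E(\xi)\big),\qquad E(\xi)=O(\eta^2+\|x-x^*\|+\tau),$$

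where $E$ is continuous and the constant does not depend on $\eta$. Fix a small $\eta$, and then take $x-x^*$ and $d$ so small that $\|E\|\le\eta$. Brouwer's theorem gives a solution of $\xi=-E(\xi)$, for which $x'=x+d$. ∎

**Corollary 3.** *Let Assumption 2 hold, and suppose that $x+d(x)-x^*=O(\|x-x^*\|^2)$. Repeat Algorithm 3 with $d=d(x)$, starting near $x^*$. Then all steps are tangential, the whole sequence converges to $x^*$, and*

$$\|x_{(j+1)\ell}-x^*\|=O\big(\|x_{j\ell}-x^*\|^{3/2}\big).$$

*Proof.* We have $d(x)=O(\|x-x^*\|)$, so Theorem 4(a) gives the estimate. It also keeps the intermediate points within $O(\|x_{j\ell}-x^*\|^{1/2})$ of $x^*$. ∎

The hypothesis on $d$ holds for the Newton–SQP step with least-squares multipliers, when $f$ is $C^3$ and $x^*$ satisfies the second-order sufficient conditions [14, Ch. 18].

Finally, we show that the cycle cannot be shortened.

**Theorem 5.** *For every $m$ there is a quadratic map $c$ satisfying Assumption 2 at $x^*=0$ with the following property. There are points $x\ne0$ arbitrarily near 0 from which every chain of fewer than $\ell$ steps, of any lengths, ends at a point $x'$ with $\|x'\|\ge\|x\|/\sqrt m$.*

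*Proof.* Use variables $t\in R^\ell$ and $z_{ij}$, with constraints

$$c_{ij}=z_{ij}+t_it_j\qquad(1\le i<j\le\ell).$$

If this gives fewer than $m$ constraints, add constraints of the form $z+\alpha\beta$, each in three new variables. Every nonzero combination of the reduced Hessians at 0 is nonzero and has trace zero. So Assumption 2 holds.

Start with all $z_{ij}=\theta\in(0,1]$ and all other variables zero. Then $\|x\|\le\theta\sqrt m$. Adding zero steps if necessary, consider a chain of exactly $\ell-1$ steps. Let $a_i\in R^{\ell-1}$ list the increments of $t_i$. Since (2.1) is exact for quadratic constraints, the end point has

$$t_i=\mathbf 1^Ta_i,\qquad c_{ij}=\theta+a_i^Ta_j .$$

Let $b_i$ be the component of $a_i$ orthogonal to $\mathbf 1$. A $k$-dimensional Euclidean space contains at most $k+1$ vectors with pairwise negative inner products. The $\ell$ vectors $b_i$ lie in a space of dimension $\ell-2$, so $b_i^Tb_j\ge0$ for some $i<j$. For this pair,

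$$z_{ij}=\theta+b_i^Tb_j-\Big(1-\frac1{\ell-1}\Big)t_it_j\ge\theta-\tfrac12\|t\|^2 .$$

Therefore

$$\|x'\|^2\ge\|t\|^2+\big(\theta-\tfrac12\|t\|^2\big)_+^2\ge\theta^2+(1-\theta)\|t\|^2\ge\theta^2.\qquad∎$$

## 4. Examples and Remarks

Both cases of (3.10) occur with constants independent of $n$. The unit sphere has $\kappa=1/2$ and satisfies Assumption 1 with $\Lambda=4$. The constraint

$$(\|x\|^2+3)^2-16(x_1^2+x_2^2)=0\qquad(n\ge3)$$

describes a tube about a circle. It has $\kappa<0$ by Corollary 1, and rotational symmetry makes its constants independent of $n$.

Assumption 2 holds at every feasible point of $\det X=1$, for matrices of order at least two. A tangent vector has the form $XB$ with $\operatorname{tr}B=0$, and $q=-\frac12\operatorname{tr}(B^2)$ takes both signs. So two tangential steps per cycle suffice. On the other hand, Assumption 2 never holds throughout a compact $M$, since it fails at a point farthest from the origin. This is why Algorithm 1 travels.

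For $\kappa>0$, formula (3.10) shows that order $\epsilon^{-1}$ charged steps are necessary and sufficient to keep the total at $O(\epsilon^{-2})$. In particular, by Corollary 2, neither of the two orders obtained in [9] can be lowered on a high-dimensional sphere while the other is kept, within our model. The optimal proportion is of order $\epsilon^{-1}$ tangential steps per normal step. Algorithm 2 attains it by restoring when $\|c\|^2$ exceeds a multiple of $\Delta^2$. This is the exponent $\alpha_2=0$ in the threshold $\Delta^{2+\alpha_2}$ of [13].

Our results count moves, not arithmetic. Algorithm 1 needs global knowledge of $c$ and the solution of an $m$-dimensional equation, and we do not claim that it is cheaper than a Newton step. The steps of Algorithms 1 and 3 need not reduce $f$, so a filter should test only their end points. The lower bound depends on counting every objective evaluation point as an iterate, and it is proved only for deterministic methods in high dimension.

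Two questions remain open. One is the order of $K(\epsilon,R)$ when $\kappa=0$. The other is the least number of steps that always gives exact arrival under Assumption 2. By Theorems 4 and 5, this number lies between $\ell$ and $2\ell-1$.
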